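# Path Coupling without Couplings: Short Proofs of the Bubley–Dyer Convergence Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubley and Dyer introduced path coupling by proving two theorems on finite Markov chains that update one coordinate at a time. Each bounds the mixing time in terms of a parameter $\beta$ computed from adjacent states.

We prove both theorems without constructing a coupling. The General Path Coupling Theorem, for chains on a full product space with $\beta<1$, follows with its original constants from one induction on one identity. The argument is a pared-down form of Dobrushin's method and needs neither a transportation metric nor a dependency matrix. We also prove the Metropolis Path Coupling Theorem, for irreducible single-site Metropolis chains with $\beta\le 1$. In its non-contracting case we need no martingale and no added laziness, and we save a factor of about two in the stated bound.

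## 1 Introduction

A Markov chain is useful for sampling only if it approaches equilibrium quickly. A standard way to show this is the *path coupling* method of Bubley and Dyer [4], which reduces the question to a calculation on adjacent states. Justifying the reduction usually takes more work than stating it. The original proof builds maximal couplings of the single-site updates, composes them along a path, iterates the resulting joint process, and applies the Coupling Lemma.

The usual modern proof [10, Chapter 14] organizes this work around the transportation metric. To obtain the main theorem of [4] in that way, one must still construct a maximal coupling, glue couplings to prove the triangle inequality, extend the contraction from point masses to distributions, and compare the metric with variation distance. Ollivier [14] develops this theory on metric spaces, together with its dual formulation as contraction of Lipschitz constants.

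A second line of work descends from Dobrushin [5], through Föllmer [8] and Simon [15]. It follows the vector of coordinatewise oscillations of a test function, and controls that vector by a matrix of worst-case influences. Dyer, Goldberg and Jerrum [6, 7] explain how this approach is dual to path coupling. Conditions on that matrix do not recover the full theorem of [4], as an example in Section 2 shows.

In this paper we follow a single number: the largest difference, between adjacent starting states, in the probability of a fixed event at time $t$. The product rule splits this difference into two terms, and these are exactly the two terms in the definition of $\beta$. None of the four steps of the transportation proof is needed, and no matrix appears. The splitting is the one behind the "dusting" estimate of the Dobrushin method, and we claim no new principle here. The simplification is to apply it to a fixed pair of states and take the maximum last, which shortens the argument and retains the full theorem.

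The second theorem of [4] includes the harder case $\beta=1$. Its proof slows the chain down, modifies the coupling at pairs whose distance cannot change, and then estimates a hitting time. Bordewich and Dyer [3], Münch [12], and Münch and Salez [13] treat much more general chains in a similar way: they find a coupling under which the distance has a definite chance of changing, and then analyse the coupled process. See [2] for a recent instance. We replace these stages by writing a function as a Lipschitz part plus a bounded part. The ingredients are known. The decomposition uses McShane's envelope [11]. The quadratic comparison function is a classical mean hitting time. Letting one state step towards the other while the other waits is an idea already in [4], and propagating a concave modulus of continuity is familiar for parabolic equations [1]. We have not seen them combined in this way.

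Section 2 contains both proofs, which rely on no outside result. Section 3 illustrates the theorems on two examples from [4], and Section 4 comments on their scope.

### 1.1 Notation and preliminaries

We mostly keep the notation of [4]. The sets $V$ of sites and $C$ of colours are finite, with $n=|V|$ and $k=|C|$. The state space is $\Omega\subseteq C^V$, with $|\Omega|\ge2$. We write $X_{j\to c}$ for $X$ with the value at $j$ replaced by $c$. From state $X$, the chain draws a site $j$ from a fixed distribution $J$, draws $c$ from a distribution $\kappa_{X,j}$, and moves to $X_{j\to c}$. Moves out of $\Omega$ have probability zero.

Let $P$ be the transition matrix, $\pi$ the equilibrium distribution, and $\mu_t$ the distribution at time $t$, where $\mu_0$ is arbitrary. Variation distance is $d_{TV}(\sigma_1,\sigma_2)=\max_B|\sigma_1(B)-\sigma_2(B)|$. Throughout, $0<\varepsilon<1$.

Two states are *adjacent* if they differ at exactly one site, and $d$ denotes distance in the resulting graph on $\Omega$. A function $f$ is *$L$-Lipschitz* if $|f(X)-f(Y)|\le L$ for all adjacent $X,Y$. Adding along a path then gives $|f(X)-f(Y)|\le L\,d(X,Y)$. We write $\operatorname{osc}f=\max f-\min f$.

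For $B\subseteq\Omega$, let $f_t(X)=P^t(X,B)$, so that $f_{t+1}=Pf_t$. The numbers $\mu_t(B)$ and $\pi(B)$ are the averages of $f_t$ under $\mu_0$ and $\pi$. Hence

$$|\mu_t(B)-\pi(B)|\le\operatorname{osc}f_t. \tag{1}$$

We use one other elementary fact.

**Lemma 1** *If $\sigma_1,\sigma_2$ are distributions on $C$ and $\phi:C\to\mathbb R$, then*

$$\sum_c\big(\sigma_1(c)-\sigma_2(c)\big)\phi(c)\le d_{TV}(\sigma_1,\sigma_2)\operatorname{osc}\phi .$$

**Proof:** Adding a constant to $\phi$ changes neither side, so assume $\min\phi=0$. Discard the terms with $\sigma_1(c)\le\sigma_2(c)$, and bound $\phi(c)$ by $\operatorname{osc}\phi$ in the others. □

## 2 Two convergence theorems

By (1), it is enough to show that $f_t$ becomes nearly constant. Changing the starting state at one site affects an update in two ways. The change survives unless that site is the one updated, and it alters the distribution of the new colour. The first proof adds these two effects.

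**Theorem 1 (General Path Coupling [4])** *Let $\Omega=C^V$, and let*

$$\beta=\max\Big\{1-J(i)+\sum_{j\in V}J(j)\,d_{TV}(\kappa_{X,j},\kappa_{Y,j})\Big\},$$

*where the maximum is over all $i\in V$ and all $X,Y\in\Omega$ differing exactly at $i$. Then $d_{TV}(\mu_t,\pi)\le n\beta^t$. In particular, if $\beta<1$ and $t\ge\lceil\ln(n\varepsilon^{-1})/\ln\beta^{-1}\rceil$, then $d_{TV}(\mu_t,\pi)\le\varepsilon$.*

(When $\beta=0$, thresholds of this form are read as their limiting value $1$.)

**Proof:** Fix $B\subseteq\Omega$. We show by induction that $f_t$ is $\beta^t$-Lipschitz. This holds for the indicator function $f_0$. If $X$ and $Y$ differ exactly at $i$, then

$$
\begin{aligned}
f_{t+1}(X)-f_{t+1}(Y)=\sum_jJ(j)\Big[&\sum_c\kappa_{X,j}(c)\big(f_t(X_{j\to c})-f_t(Y_{j\to c})\big)\\
+&\sum_c\big(\kappa_{X,j}(c)-\kappa_{Y,j}(c)\big)f_t(Y_{j\to c})\Big].
\end{aligned}
$$

The states $X_{j\to c}$ and $Y_{j\to c}$ are equal if $j=i$ and adjacent otherwise. So the first inner sum is zero if $j=i$, and at most $\beta^t$ otherwise. The states $Y_{j\to c}$ $(c\in C)$ are pairwise adjacent, so by Lemma 1 the second inner sum is at most $\beta^t d_{TV}(\kappa_{X,j},\kappa_{Y,j})$. The total is therefore at most $\beta^{t+1}$. The same holds with $X$ and $Y$ exchanged, which completes the induction.

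Any two states are at distance at most $n$, so $\operatorname{osc}f_t\le n\beta^t$. Now apply (1). □

**Remark:** The dependency matrix of [7] has entries $R_{ij}=\max d_{TV}(\kappa_{X,j},\kappa_{Y,j})$, the maximum being over pairs that differ at $i$. It thus maximizes before summing over $j$, a distinction discussed in [6]. The loss can be large. Take $C=\{0,1\}$ and $J$ uniform. Let $\kappa_{X,j}(1)$ be $3/4$ if $X$ is the $j$th unit vector, and $1/2$ otherwise. No two unit vectors are adjacent, so $\beta=1-3/(4n)$. But every $R_{ij}$ equals $1/4$, so $R$ has spectral radius $n/4$, and for $n\ge4$ no matrix norm of $R$ is below $1$. ○

**Remark:** The same induction proves the textbook form of path coupling. There $\Omega$ is any finite connected graph with edge lengths at least $1$ and path metric $\rho$. Each edge $XY$ is *given* a coupling $(X',Y')$ of one step, with $\mathbf E\rho(X',Y')\le\beta\rho(X,Y)$. Suppose $|f_t(X)-f_t(Y)|\le\beta^t\rho(X,Y)$ for all pairs, as is true at $t=0$. Then on each edge

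$$|f_{t+1}(X)-f_{t+1}(Y)|=\big|\mathbf E\big(f_t(X')-f_t(Y')\big)\big|\le\beta^{t+1}\rho(X,Y).$$

Adding along a shortest path extends this to all pairs, and (1) gives $d_{TV}(\mu_t,\pi)\le\beta^t\max\rho$. This is the Lipschitz contraction of [14], proved on edges first so that no couplings have to be glued. ○

The second theorem allows $\Omega$ to be a proper subset of $C^V$, and concerns Metropolis chains. Here $\pi$ is positive on $\Omega$ and zero elsewhere. The chain draws $j$ from $J$ and $c$ uniformly from $C$. It moves to $X_{j\to c}$ with probability

$$A_{X,j}(c)=\min\{1,\pi(X_{j\to c})/\pi(X)\},$$

and otherwise stays at $X$. As in [4], the equilibrium distribution is assumed unique, so the chain is irreducible. Its diameter $D$ is the least integer such that every state can reach every other in at most $D$ transitions. In particular, $d(X,Y)\le D$ for all $X,Y$.

**Theorem 2 (Metropolis Path Coupling [4])** *For an irreducible Metropolis chain as above, and states $X,Y\in\Omega$ differing exactly at $i$, put*

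$$S(X,Y)=\frac1k\sum_c\min\{A_{X,i}(c),A_{Y,i}(c)\},\qquad F_j(X,Y)=\frac1k\sum_c|A_{X,j}(c)-A_{Y,j}(c)|.$$

*Taking the maximum over all such $i,X,Y$, let*

$$\beta=\max\Big\{1-J(i)S(X,Y)+\sum_{j\ne i}J(j)F_j(X,Y)\Big\}.$$

*Let $\eta$ be the least positive acceptance probability, and let $p=\eta\min_iJ(i)/k$.*

1. *If $\beta<1$, then $d_{TV}(\mu_t,\pi)\le\varepsilon$ for all $t\ge\lceil\ln(D\varepsilon^{-1})/\ln\beta^{-1}\rceil$.*
2. *If $\beta\le1$ and $p>0$, then $d_{TV}(\mu_t,\pi)\le\varepsilon$ for all $t\ge\lceil\ln\varepsilon^{-1}\rceil\,\tau$, where $\tau=\lceil e(D^2+D)/(2p)-1\rceil$.*

In [4], the second threshold has $p$ in place of $2p$, and $\eta$ is a minimum over a larger set. That threshold is infinite when $p=0$. So the statement above implies the original one.

**Proof:** Let $h$ be $L$-Lipschitz, and let $X,Y$ differ exactly at $i$. Conditioning on the proposal $(j,c)$ gives

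$$Ph(X)-Ph(Y)=\sum_{j,c}\frac{J(j)}k\,T_{j,c}, \tag{2}$$

where $T_{j,c}$ is the difference of the two conditional expectations of $h$. Put $a=A_{X,j}(c)$ and $b=A_{Y,j}(c)$. In bounding $|T_{j,c}|$ we may assume by symmetry that $a\ge b$. Then

$$T_{j,c}=b\big(h(X_{j\to c})-h(Y_{j\to c})\big)+(a-b)\big(h(X_{j\to c})-h(Y)\big)+(1-a)\big(h(X)-h(Y)\big).$$

Terms with coefficient zero are omitted, so every state that appears lies in $\Omega$. The three pairs are at distances at most $0,1,1$ if $j=i$, and at most $1,2,1$ otherwise. Hence

$$|T_{i,c}|\le(1-\min\{a,b\})L,\qquad |T_{j,c}|\le(1+|a-b|)L\quad(j\ne i).$$

Substituting in (2) shows that $Ph$ is $\beta L$-Lipschitz. Thus $\operatorname{osc}f_t\le D\beta^t$, and (1) proves the first part.

For the second part, let $Q=P-pI$. If $n\ge2$, choose $j\ne i$ and $c=X(j)=Y(j)$. For this proposal $T_{j,c}=h(X)-h(Y)$. Its weight in (2) is at least $p$, and we bounded it by $L$. Replacing $P$ by $Q$ simply lowers that weight by $p$. Since $\beta\le1$, we conclude that

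$$Ph\text{ is }L\text{-Lipschitz},\qquad Qh\text{ is }(1-p)L\text{-Lipschitz if }n\ge2. \tag{3}$$

Let $g(m)=m(2D+1-m)/2$. Call a function $u$ *tame* if $u(X)-u(Y)\le g(d(X,Y))$ for all $X,Y\in\Omega$. We claim that every tame $u$ satisfies

$$Pu(X)-Pu(Y)\le g(d(X,Y))-p\qquad\text{for all }X\ne Y. \tag{4}$$

Fix $X\ne Y$, and put $r=d(X,Y)$, $L=D-r\ge0$ and $K=r(r+1)/2$. Then

$$K+Lm-g(m)=\tfrac12(m-r)(m-r-1).$$

So $g(m)\le K+Lm$ for every integer $m$, with equality at $m=r$ and a gap of $1$ at $m=r-1$. Define

$$h(U)=\min_{W\in\Omega}\{u(W)+L\,d(U,W)\}.$$

As a minimum of $L$-Lipschitz functions, $h$ is $L$-Lipschitz. Taking $W=U$ gives $h\le u$. Tameness gives $u(U)\le u(W)+L\,d(U,W)+K$ for every $W$. Hence $0\le u-h\le K$.

Let $Z$ be adjacent to $X$ with $d(Z,Y)=r-1$, and consider the linear functional

$$\Lambda(v)=\big[Pv(X)-p\,v(Z)\big]-\big[Pv(Y)-p\,v(Y)\big].$$

We have $P(X,Z)\ge p$ and $P(Y,Y)\ge1/k\ge p$. So each bracket is a combination of values of $v$ with non-negative weights summing to $1-p$, and therefore

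$$\Lambda(u-h)\le(1-p)K.$$

Also, by (3),

$$\Lambda(h)=\big[Ph(X)-Ph(Z)\big]+\big[Qh(Z)-Qh(Y)\big]\le L+(1-p)L(r-1).$$

(If $n=1$, then $Z=Y$ and the second bracket vanishes.) Finally, $u(Z)-u(Y)\le g(r-1)=K+L(r-1)-1$. These three bounds give

$$Pu(X)-Pu(Y)=\Lambda(u-h)+\Lambda(h)+p\big(u(Z)-u(Y)\big)\le K+Lr-p=g(r)-p,$$

which is (4).

Now take any $f:\Omega\to[0,1]$, and put $u_t=p(t+1)P^tf$. The function $u_0$ is tame, because $p\le1\le g(m)$ for $1\le m\le D$. Moreover $u_{t+1}=Pu_t+pP^{t+1}f$, and the last term has oscillation at most $p$. By (4) and induction, every $u_t$ is tame. Since $g(m)\le g(D)=(D^2+D)/2$ for $0\le m\le D$, we obtain

$$\operatorname{osc}P^\tau f\le\frac{D^2+D}{2p(\tau+1)}\le e^{-1}.$$

By translation and scaling, $\operatorname{osc}P^\tau f\le e^{-1}\operatorname{osc}f$ for every real function $f$. As $P$ never increases oscillation, $\operatorname{osc}f_t\le\varepsilon$ once $t\ge\lceil\ln\varepsilon^{-1}\rceil\tau$. The second part now follows from (1). □

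## 3 Applications

Our parameters $\beta$ are those of [4], so the calculations made there can be used unchanged. We recall one for each theorem, with $J$ uniform in both.

### 3.1 Graph colourings

Let $V$ be the vertex set of a graph of maximum degree $\Delta$, and let $k>2\Delta$. The chain on $C^V$ proposes a uniform vertex and colour, and accepts if no neighbour of the vertex has that colour. The uniform distribution on proper colourings is stationary.

If $X,Y$ differ exactly at $i$, then $d_{TV}(\kappa_{X,j},\kappa_{Y,j})$ is at most $\Delta/k$ for $j=i$, at most $1/k$ for each neighbour $j$ of $i$, and zero elsewhere. Theorem 1 gives

$$d_{TV}(\mu_t,\pi)\le n\Big(1-\frac{k-2\Delta}{kn}\Big)^t,$$

which recovers Jerrum's rapid mixing result [9].

### 3.2 TWICE-SAT

Let $\pi$ be uniform on the satisfying assignments of a CNF formula in which each variable occurs at most twice. Suppose that the Metropolis chain is irreducible, with diameter $D$. Here $k=2$, $\eta=1$ and $p=1/(2n)$.

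If $X,Y$ differ exactly at $i$, then $S(X,Y)=1$. For $j\ne i$, $F_j(X,Y)$ is $1/2$ if $j$ can be flipped in exactly one of $X$ and $Y$, and is zero otherwise. In the former case, some clause containing $i$ has $j$ as its only variable other than $i$ with a true literal. There are at most two such $j$, so $\beta\le1$. By Theorem 2, $\lceil\ln\varepsilon^{-1}\rceil\lceil en(D^2+D)-1\rceil$ steps suffice.

## 4 Conclusions and further work

Both convergence theorems of [4] follow from estimates on real functions of a single state. Paths are still used, but only to add real numbers along them, so no joint process has to be built.

The proofs bound variation distance and do not supply a coalescing process for applications that need one. For the same reason we have not treated the remark after Theorem 1 in [4], whose hypothesis concerns the particular coupling used there. Nor do we claim the full results of [3, 12, 13], which cover more general chains. It would be interesting to see how much of that theory follows from the argument for (4), with other concave functions in place of $g$.

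## References

[1] Ben Andrews and Julie Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Analysis & PDE*, 6(5):1013–1024, 2013.

[2] Shuliang Bai, Haoxuan Cheng, and Bobo Hua. Harmonic functions on graphs with nonnegative Ollivier–Ricci curvature. arXiv:2612.13096, 2026.

[3] Magnus Bordewich and Martin Dyer. Path coupling without contraction. *Journal of Discrete Algorithms*, 5(2):280–292, 2007.

[4] Russ Bubley and Martin Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *38th Annual Symposium on Foundations of Computer Science*, pages 223–231. IEEE, 1997.

[5] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and its Applications*, 15(3):458–486, 1970.

[6] Martin Dyer, Leslie Ann Goldberg, and Mark Jerrum. Dobrushin conditions and systematic scan. *Electronic Colloquium on Computational Complexity*, Report TR05-075, 2005.

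[7] Martin Dyer, Leslie Ann Goldberg, and Mark Jerrum. Matrix norms and rapid mixing for spin systems. *Annals of Applied Probability*, 19(1):71–107, 2009.

[8] Hans Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 46:387–395, 1982.

[9] Mark Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures and Algorithms*, 7:157–165, 1995.

[10] David A. Levin and Yuval Peres, with contributions by Elizabeth L. Wilmer. *Markov Chains and Mixing Times*. Second edition, American Mathematical Society, 2017.

[11] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[12] Florentin Münch. Non-negative Ollivier curvature on graphs, reverse Poincaré inequality, Buser inequality, Liouville property, Harnack inequality and eigenvalue estimates. arXiv:1907.13514, 2019.

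[13] Florentin Münch and Justin Salez. Mixing time and expansion of non-negatively curved Markov chains. arXiv:2206.08294, 2022.

[14] Yann Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256(3):810–864, 2009.

[15] Barry Simon. *The Statistical Mechanics of Lattice Gases*, volume I. Princeton University Press, 1993.
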